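\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Min}{\ensuremath{\mathsf{Min}}}
\newcommand{\Max}{\ensuremath{\mathsf{Max}}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\dVal}{\mathsf{dVal}}
\newcommand{\Stop}{\mathsf{stop}}
\newcommand{\Exit}{\mathsf{exit}}
\newcommand{\G}{\mathcal G}
\newcommand{\Prot}{\mathcal P}
\newcommand{\B}{\mathcal B}
\newcommand{\menu}{\mathfrak m}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Proba}{\mathbb P}

\title{The Memory Required in Weighted Timed Games,\\ With and Without Randomisation}
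\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weighted timed game, player \Min{} wants to reach a target while minimising the cumulated weight. Monmege, Parreaux and Reynier proved that, in divergent games, random choices can replace the memory that \Min{} needs to play almost optimally. We determine the worst-case memory for the class of all weighted timed games (turn-based, with bounded clocks and weights of both signs). We give \Min{} a step counter for free and allow $M(n)$ memory states after $n$ steps, for a non-decreasing function $M$. We prove that $\varepsilon$-optimal strategies with memory $O(M)$ exist in all games if and only if $\sum_n n/M(n)$ converges, and that randomisation does not change this criterion. For games whose values are bounded below, the criterion becomes the convergence of $\sum_n 1/M(n)$, again with or without randomisation. Each lower bound is witnessed by a single game with eight clocks, and holds even if the memory is updated at random and hidden from the opponent. In particular, finite memory does not suffice. We also give a game with bounded values in which deterministic strategies need as much memory as the second criterion allows, whereas a memoryless stochastic strategy is optimal.
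\end{abstract}

\section{Introduction}

A controller for a real-time system can be obtained by solving a game between the controller and its environment. When costs matter, a standard model is that of \emph{weighted timed games} (WTGs) \cite{ABM04,BCFL04}. Two players move on a timed automaton whose locations and transitions carry integer weights. Player \Min{} wants to reach a target with a small cumulated weight, and player \Max{} opposes her. Since a strategy of \Min{} is meant to become a program, one wants to know how much it has to remember.

With negative weights, memory is needed even without clocks: \Min{} may have to go round a negative cycle many times before heading for the target \cite{BGHM17}. Monmege, Parreaux and Reynier \cite{MPR25} showed that a biased coin can do the job of this counter. In shortest-path games, and in \emph{divergent} WTGs \cite{BMR17}, memoryless stochastic strategies come arbitrarily close to the value. They ask how far this trade-off between memory and randomisation extends to more general WTGs.

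In the classes that are well understood, the memory of \Min{} is only a bounded step counter. This holds for divergent and one-clock games, where she has almost-optimal switching strategies \cite{MPR25,MPR25b}. It also holds whenever value iteration converges to the value, as in almost-divergent games with finite values \cite{BMR18} and in time-bounded games \cite{VO26}. For general WTGs, the value can be neither computed \cite{BJM15} nor approximated \cite{GO24}, but these results do not tell us what good strategies must remember.

Our aim is to answer this question exactly, for deterministic and for stochastic strategies. We let \Min{} know the number $n$ of steps played and the current configuration, with infinite precision. In addition, she has $M(n)$ memory states at step $n$, where $M$ is non-decreasing. Our main result, Theorem~\ref{thm:main}, gives the necessary and sufficient condition for memory $O(M)$ to allow $\varepsilon$-optimal play from a given initial configuration, for all $\varepsilon>0$ and in all games of a class:
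\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & deterministic & randomisation allowed\\ \hline
all WTGs & $\sum_n n/M(n)<\infty$ & $\sum_n n/M(n)<\infty$\\
WTGs with values bounded below & $\sum_n 1/M(n)<\infty$ & $\sum_n 1/M(n)<\infty$
\end{tabular}
\end{center}
Thus $O(n^2\log^2 n)$ states always suffice without any coin, while there is a game in which $O(n^2\log n)$ states are useless, whatever coins are used. In that game the value is $0$, and a strategy with too little memory does no better than giving up at once and paying $1$.

Randomisation therefore saves nothing in the worst case. In a particular game, however, it can save much more than a bounded counter. Theorem~\ref{thm:emulation} gives a WTG with bounded values in which deterministic strategies need $\sum_n 1/M(n)<\infty$, and yet a memoryless stochastic strategy is optimal.

Let us describe the game behind the lower bounds. At all times \Min{} holds a contract $(y,r)$, by which \Max{} promises to finish in about $r$ rounds and to charge her at most $y$ until then. In each round, \Max{} charges her some amount and offers a menu of new contracts. One of them must honour the old contract. The others may be dearer and shorter, or cheaper and longer. The game then erases everything except the menu, and \Min{} picks from it. With perfect memory she picks the right contract. With little memory she makes small errors. An error in one direction costs her some weight, and an error in the other direction lets \Max{} postpone the end of the play. The two kinds of error do not cancel, which is why unbiased random rounding does not help. The difficulty is to prevent the menu from revealing the right contract. For this, we choose its deadlines with Ramsey's theorem.

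\paragraph{Related work}
Trade-offs between memory and randomisation in finite quantitative games are studied, for instance, in \cite{CRR14,DM26}. For several objectives on countable arenas, it is known that a step counter and finite memory do not suffice \cite{MM23,KMST24,BIPTV24}; counters for the cumulated reward are considered in \cite{MM23}. Those arenas are arbitrary infinite graphs, whereas ours come from finite timed automata. Measuring memory as a function of time follows work on the Big Match \cite{HIK16}. Two of our tools are adapted from earlier work. Letting one player simulate a machine while the other checks it through the weights is the usual method for proving undecidability in WTGs \cite{BBR05,BJM15}, and weights of both signs are used in \cite{GO24} to obtain a constant gap. Using Ramsey's theorem to make a procedure depend only on the order of its inputs is a classical method for decision trees \cite{MSM85}.

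\paragraph{Outline}
Section~\ref{sec:wtg} fixes the model. Section~\ref{sec:memory} defines our measure of memory and states the results. The upper bounds are proved in Section~\ref{sec:upper}. Section~\ref{sec:protocols} turns games with menus into WTGs. We use it for the lower bounds in Section~\ref{sec:lower}, and for the game where randomisation replaces all memory in Section~\ref{sec:emulation}.

\section{Weighted timed games}\label{sec:wtg}

We use the model of \cite{MPR25}. A WTG has finitely many clocks and finitely many locations. Each location belongs to \Min, belongs to \Max, or is a target. A transition $\delta=(\ell,g,Y,\ell')$ has a set $Y$ of clocks to reset and a guard $g$, which is a conjunction of comparisons between a clock and an integer. Locations and transitions have weights $\wt(\ell),\wt(\delta)\in\Z$.

A \emph{configuration} is a pair $v=(\ell,\nu)$ of a location and a valuation of the clocks in $\R_{\ge0}$. The owner of $\ell$ chooses a delay $t\ge0$ and a transition $\delta=(\ell,g,Y,\ell')$ such that $\nu+t$ satisfies $g$. This gives an \emph{edge} to $(\ell',(\nu+t)[Y:=0])$, of weight $t\,\wt(\ell)+\wt(\delta)$. Taking one edge is a \emph{step}. As in \cite{MPR25}, the guards bound all clocks, so edge weights are bounded in absolute value by a constant $W$.

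Every game comes with an initial configuration $v_0$. We only consider configurations reachable from $v_0$, and assume that those outside the target have an outgoing edge. A play stops when it reaches a target. Its weight $\wt$ is then the sum of the weights of its edges. An infinite play has weight $+\infty$.

A deterministic strategy of \Min{} \emph{guarantees} $c$ from $v$ if all maximal plays from $v$ that conform to it have weight at most $c$. The \emph{value} $\dVal(v)$ is the infimum of the numbers that she can guarantee from $v$. When no configuration is mentioned, it is $v_0$. The game is \emph{lower-bounded} if there is $B\in\R$ with $\dVal(v)\ge -B$ for all reachable $v$.

We use one standard consequence of the region abstraction (see \cite{MPR25}). There are a constant $C$ and a memoryless deterministic \emph{attractor strategy} of \Min{} that guarantees $C$ from every $v$ with $\dVal(v)<+\infty$.

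\section{Measuring the memory of stochastic strategies}\label{sec:memory}

To make the lower bounds strong, we give \Min{} a good deal of information for free. The \emph{observation} after $n$ steps consists of the sequence of the $n$ transitions taken, the total elapsed time, and the current configuration. In particular, it determines $n$.

\begin{defi}
A \emph{strategy with memory} of \Min{} keeps a memory state $q_n\in\{1,2,\dots\}$, with $q_0=1$. It is given by two mappings. The first maps an observation and a memory state to a distribution over the valid edges, when \Min{} has to play. The second maps an observation, a memory state and the next edge to a distribution over the next memory state. The strategy is \emph{deterministic} if all these distributions are Dirac. It is \emph{stochastic} if both mappings are universally measurable.
\end{defi}

Player \Max{} sees the edges but not the memory states. A stochastic strategy \emph{guarantees} $c$ if, against every Borel strategy of \Max, possibly randomised, the expected weight is defined and at most $c$. We do not require the properness condition of \cite{MPR25}. As in the definition of the value, no measurability is required of deterministic strategies. A strategy is \emph{$\varepsilon$-optimal} if it guarantees $\dVal(v_0)+\varepsilon$.

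Throughout, $M\colon\N\to\{1,2,\dots\}$ is non-decreasing. We write $\B_M$ for the event that $q_n\le M(n)$ at every step $n$ of the play. A strategy \emph{has memory $M$} if $\B_M$ holds almost surely against every Borel strategy of \Max. It \emph{has memory $O(M)$} if it has memory $\kappa M$ for some integer $\kappa$. Memoryless strategies and switching strategies have memory $1$ in this sense.

\begin{thm}\label{thm:main}
For every non-decreasing $M$, the following assertions are equivalent:
\begin{enumerate}
\item $\sum_{n\ge1} n/M(n)<\infty$;
\item in every WTG, for every real $c>\dVal(v_0)$, some deterministic strategy with memory $O(M)$ guarantees $c$;
\item in every WTG, for every real $c>\dVal(v_0)$, some deterministic or stochastic strategy with memory $O(M)$ guarantees $c$.
\end{enumerate}
The same equivalence holds for lower-bounded WTGs, with $\sum_{n\ge1}1/M(n)<\infty$ as the first assertion.
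\end{thm}

The implication $1\Rightarrow2$ is Proposition~\ref{prop:upper}, and $2\Rightarrow3$ is trivial. The implication $3\Rightarrow1$ follows by applying the next theorem to $\kappa M$. Its two games do not depend on $M$. It also covers strategies that respect the memory bound only with high probability.

\begin{thm}\label{thm:lower}
There are WTGs $\G_1$ and $\G_2$, with eight clocks, non-strict guards and value $0$, such that $\G_1$ is lower-bounded and the following holds for $k\in\{1,2\}$. Let $M$ be non-decreasing with $\sum_{n\ge1} n^{k-1}/M(n)=\infty$. For every deterministic or stochastic strategy with memory of \Min{} in $\G_k$, and every $\varepsilon>0$, \Max{} has a deterministic Borel strategy under which
\[
\Proba\big(\B_M\text{ and }\wt<1\big)\le\varepsilon
\qquad\text{and}\qquad
\E\big[\max(0,1-\wt)\,\mathbf 1_{\B_M}\big]\le\varepsilon .
\]
In particular, no strategy with memory $M$ guarantees any $c<1$.
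\end{thm}

Taking $M$ constant gives the following.

\begin{cor}
There is a lower-bounded WTG in which no strategy using a step counter, randomisation and finitely many hidden memory states is $\varepsilon$-optimal for any $\varepsilon<1$.
\end{cor}

Our last result shows that, in a given game, the two kinds of strategy can be as far apart as Theorem~\ref{thm:main} permits for lower-bounded games.

\begin{thm}\label{thm:emulation}
There is a lower-bounded WTG $\G_0$, with eight clocks, non-strict guards and value $0$, such that:
\begin{enumerate}
\item a Borel stochastic strategy that depends only on the current configuration guarantees $0$, and no strategy guarantees less;
\item if $M$ is non-decreasing and $\sum_{n\ge1}1/M(n)=\infty$, then no deterministic strategy with memory $M$ guarantees any $c<1$.
\end{enumerate}
\end{thm}

\section{Rounding the cumulated weight}\label{sec:upper}

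For the upper bounds, \Min{} remembers an underestimate of the cumulated weight. The direction of the rounding is what ensures that she reaches the target.

\begin{prop}\label{prop:upper}
Let $c>\dVal(v_0)$ be real. Suppose that $\sum_n n/M(n)<\infty$, or that the game is lower-bounded and $\sum_n 1/M(n)<\infty$. Then a deterministic strategy with memory $O(M)$ guarantees $c$. It uses the observation only through the number of steps and the current configuration.
\end{prop}

\begin{proof}
Choose $\varepsilon\in(0,1]$ and a deterministic strategy $\sigma$ that guarantees $c'=c-\varepsilon$. The tree $T$ of finite plays from $v_0$ conforming to $\sigma$ has no infinite branch. Its nodes therefore have ordinal heights, which decrease strictly along edges. For a configuration $v$ and a real $a$, let $T(v,a)$ be the set of plays in $T$ that end in $v$ and have cumulated weight at least $a$. If this set is non-empty, fix an element $\rho(v,a)$ of least height.

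Let $(\varepsilon_n)_{n\ge1}$ be positive reals of sum $\varepsilon$. Along a play, let $v_n$ be the configuration and $D_n$ the cumulated weight after $n$ steps. The memory holds a number $a_n$. We let $a_0=0$, and $a_n$ is the largest multiple of $\varepsilon_n$ not exceeding $a_{n-1}+D_n-D_{n-1}$. Thus
\[
D_n-\varepsilon\le a_n\le D_n .
\]
When $v_n$ belongs to \Min, she plays what $\sigma$ plays after $\rho(v_n,a_n)$.

The set $T(v_0,0)$ contains the empty play. Suppose that $\rho(v_n,a_n)$ is defined, and extend it by the edge actually played from $v_n$. The result lies in $T$, whoever owns $v_n$. Its weight is at least $a_n+D_{n+1}-D_n\ge a_{n+1}$. Hence $\rho(v_{n+1},a_{n+1})$ is defined and has smaller height. The play therefore reaches a target, say at step $n$. Then $\rho(v_n,a_n)$ is a maximal play conforming to $\sigma$, so $a_n\le c'$ and $D_n\le c$.

The number $a_n$ is a multiple of $\varepsilon_n$ in $[-nW-1,nW]$, so it takes $O(n/\varepsilon_n)$ values. In the first case, we conclude by choosing $\varepsilon_n$ proportional to $n/M(n)$.

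Suppose now that values are at least $-B$. After $\rho(v_n,a_n)$, the strategy $\sigma$ guarantees $c'-a_n$ from $v_n$. Hence $\dVal(v_n)<+\infty$ and $a_n\le c'+B$. As soon as $a_n\le c'-C$, let \Min{} enter a special memory state and follow the attractor strategy for ever. The final weight is then at most $D_n+C\le c$. Otherwise $a_n\in[c'-C,c'+B]$, so $O(1/\varepsilon_n)$ states suffice. We choose $\varepsilon_n$ proportional to $1/M(n)$.
\end{proof}

\section{From protocols to weighted timed games}\label{sec:protocols}

Our three games share one construction. Each round must take a bounded number of steps, although the rules involve arbitrarily large integers. The rules are therefore verified only if \Min{} asks for it, and no further round is played after that.

\subsection{Register games}

A \emph{register game} has seven registers $X_1,\dots,X_7$ with values in $[0,1]$, initially $0$. It has finitely many instructions, of the following kinds.
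\begin{itemize}
\item \emph{Choose}: a given player selects one of finitely many branches. A branch leads to an instruction, or ends the play with an integer weight. It may be guarded by a test $X_i=0$. At least one branch is unguarded.
\item \emph{Write}: a given player sets a given register to any value in $[0,1]$.
\item \emph{Erase}: given registers are set to $0$.
\item \emph{Pay $L$}: the value of an affine form $L=b_0+\sum_i b_iX_i$ with integer coefficients is added to the weight.
\end{itemize}

We translate it into a WTG with clocks $u,z_1,\dots,z_7$. At the start of each instruction,
\begin{equation}\label{eq:encoding}
u=0\qquad\text{and}\qquad z_i=7-i+X_i\quad(1\le i\le 7).
\end{equation}
A choice is a single location whose transitions have the guard $u=0$. The test $X_i=0$ becomes $z_i=7-i$.

Every other instruction consists of seven consecutive slots, each lasting one time unit. Slot $i$ has two locations. The first has weight $0$. Its only transition resets $z_i$, leads to the second location, and has the guard
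\[
z_i=7\ \text{ if $X_i$ is kept},\qquad u=1\ \text{ if $X_i$ is erased},\qquad u\le1\ \text{ if $X_i$ is written}.
\]
In the last case the location belongs to the player who writes. The only transition of the second location has the guard $u=1$ and resets $u$.

At the start of slot $i$ we have $z_i=6+X_i$. In all three cases, the time spent in the second location is thus the new value of $X_i$, and \eqref{eq:encoding} holds again after the seventh slot. To pay $L$, we give weight $b_i$ to the second location of slot $i$, and weight $b_0$ to the last transition. All other weights in the slots are $0$.

The WTG starts from the zero valuation by erasing all registers, which establishes \eqref{eq:encoding}. No clock ever exceeds $8$, and we add this constraint to all guards. The guards are non-strict, and no reachable configuration outside the target is a deadlock. Apart from choosing and writing, all moves are forced.

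\subsection{Protocols}

An \emph{item} is a pair $(y,r)$ of a dyadic rational $y$, its \emph{price}, and an integer $r\in\N$, its \emph{rank}. A \emph{menu} is a non-empty finite set of items. A \emph{position} is either the initial position or a menu with a selected item. An \emph{offer} is a pair $(s,\menu)$ or $(s,\Stop)$, where $s\in[-1,1]$ is the \emph{charge} and $\menu$ is a menu.

\begin{defi}
A \emph{protocol} $\Prot$ specifies which offers are \emph{legal} in each position. Legality must be decidable by an algorithm that is given the position and the second component of the offer, and that may compare $s$ with dyadic rationals.
\end{defi}

We build a register game, and hence a WTG $\G(\Prot)$. Fix a computable enumeration of the menus and of the items in each menu. The $i$-th menu, $i\ge1$, has code $2^{-i}$, and the initial position has code $0$. Two registers hold the old and the new code. A register $S$ holds the charge $s=2S-1$. The register $X_1$ selects an item: in a menu with $K$ items, it selects item number $j+1$, where $j\le K-1$ is largest with $X_1\ge1-2^{-j}$. The three remaining registers are used for verification. A \emph{round} goes as follows.
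\begin{enumerate}
\item \Max{} chooses whether to offer $\Stop$ or a menu. He writes $S$ and the new code, and $2S-1$ is paid. Offering a menu with an invalid code counts as illegal.
\item \Min{} \emph{accepts}, \emph{resigns} or \emph{challenges}. Resigning ends the play with additional weight $1$. Accepting $\Stop$ ends it with additional weight $0$. Challenging starts the verification below.
\item If she accepts a menu, all registers except the new code are erased. The two code registers exchange their roles, using two copies of the instructions.
\item \Min{} writes $X_1$. We call the step at which she chooses this value her \emph{pick}.
\end{enumerate}

The verification runs a deterministic program with tests $L\ge0$ and assignments $X:=L$, where $L$ is affine with rational coefficients. Such a program can read the next binary digit of a register $X$: it tests $2X-1\ge0$, then assigns $2X-1$ or $2X$ to $X$. It can also test whether the remainder is $0$ or $1$. It can therefore decode the position and the offer, detect an invalid code, and compare $s$ with any dyadic rational.

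Two further registers serve as counters, with $1-2^{-j}$ representing $j$. Increment, decrement and zero test are then $X:=(1+X)/2$, $X:=2X-1$ and $-X\ge0$. Two counters simulate any Turing machine \cite{Min67}. The simulation is unaffected by the reading operations, whose results go to the finite control. Hence some program on six registers decides legality, provided that the old position is correctly coded.

The program is executed by \Max, with the help of the last register $H$. An \emph{assertion} $L\ge0$, with $L$ scaled to have integer coefficients, is a choice of \Min{} between three branches: go on, resign, or pay $L$ and return to the same assertion.
\begin{itemize}
\item For $X:=L$, \Max{} writes $H$, and $H-L\ge0$ and $L-H\ge0$ are asserted. Then he writes $X$, and $X-H\ge0$ and $H-X\ge0$ are asserted.
\item For a test $L\ge0$, \Max{} chooses the outcome. If he chooses ``true'', $L\ge0$ is asserted. If he chooses ``false'', he writes $H$. Then \Min{} may jump to the verdict ``illegal'' under the guard $H=0$. If she does not, $-L-H\ge0$ is asserted.
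\item The verdict ``illegal'' repeats the assertion $-1\ge0$ for ever. The verdict ``legal'' repeats the assertion $0\ge0$ for ever.
\end{itemize}
At a false assertion, \Min{} can lower the cumulated weight as much as she likes before resigning.

Finally, $\G^\flat(\Prot)$ is the variant in which \Max{} may \emph{quit}, ending the play with additional weight $-2$. He may do so before each round and before each choice of \Min{} at an assertion.

\begin{lem}\label{lem:protocol}
The games $\G(\Prot)$ and $\G^\flat(\Prot)$ have the following properties.
\begin{enumerate}
\item There is an integer $A$ such that, if the first $n$ offers are legal offers of menus and are accepted, then the $n$-th pick is made after at most $An$ steps. The observation at that moment depends only on $n$ and on the $n$-th menu.
\item Suppose that an offer is challenged and that all earlier offers were legal. If it is legal, \Max{} has a deterministic Borel strategy ensuring that the rest of the play has weight at least $1$. If it is illegal, \Min{} has a memoryless Borel strategy that reaches a false assertion at no cost, unless \Max{} quits first.
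\item The values of $\G^\flat(\Prot)$ are bounded.
\end{enumerate}
\end{lem}

\begin{proof}
(1) An accepted round follows a fixed sequence of transitions, given its parity, and has a fixed duration. At the pick, all registers except the code of the menu are $0$, and the clocks are given by \eqref{eq:encoding}.

(2) If the offer is legal, \Max{} never quits and executes the program faithfully, taking $H=\min(1,-L)$ in false tests. All assertions are true, so all payments are non-negative. The play can end only by resignation.

If the offer is illegal, \Min{} goes on at true assertions, and jumps to ``illegal'' whenever she is allowed to. As long as there is no jump and no false assertion, the execution is faithful. A faithful execution reaches the verdict ``illegal'' in finitely many steps.

(3) Every cycle of instructions passes through a point where \Max{} may quit and a point where \Min{} may resign. Each player can thus end the play within a bounded number of steps.
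\end{proof}

Given $M$, we put $M_n=M(An)$ for $n\ge1$. On $\B_M$, this bounds the memory state at the $n$-th pick. For $An\le j<A(n+1)$ we have $j^{k-1}/M(j)\le(2An)^{k-1}/M_n$. Hence, for $k\in\{1,2\}$,
\begin{equation}\label{eq:series}
\sum_n n^{k-1}/M(n)=\infty\quad\Longrightarrow\quad\sum_n n^{k-1}/M_n=\infty .
\end{equation}

\section{Games in which randomisation saves no memory}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Let $J_1=(-1,0]$ and $J_2=(-\infty,0]$. The \emph{contract} of a position is its selected item. The contract of the initial position is $(0,+\infty)$. In the protocol $\Prot_k$, when the contract is $(y,r)$:
\begin{itemize}
\item $(s,\Stop)$ is legal if $s\le y$;
\item $(s,\menu)$ is legal if all prices of $\menu$ lie in $J_k$, and $\menu$ has an item $(y',r')$ with $s+y'\le y$ and $r'<r$.
\end{itemize}
We let $\G_1=\G^\flat(\Prot_1)$ and $\G_2=\G(\Prot_2)$. From now on, the index $n$ counts rounds. We write $s_n$ for the $n$-th charge, $D_n=s_1+\dots+s_n$, and $(y_n,r_n)$ for the contract after the $n$-th pick.

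\begin{lem}
Both $\G_1$ and $\G_2$ have value $0$.
\end{lem}

\begin{proof}
\Max{} ensures weight at least $0$ by offering $(0,\Stop)$ at once.

Let \Min{} accept every legal offer and pick an item that witnesses its legality. Then $D_n+y_n\le0$ and the ranks decrease, so there are finitely many rounds. A legal $\Stop$ gives weight at most $0$. She challenges an illegal offer, reaches a false assertion, lowers the cumulated weight below $-1$, and resigns. In $\G_1$ we have $D_n\le-y_n<1$ after each pick. So the cumulated weight is less than $2$ whenever \Max{} may quit, and quitting gives a negative weight.
\end{proof}

Fix $k$, a function $M$ with $\sum_n n^{k-1}/M(n)=\infty$, a strategy of \Min, and $\varepsilon>0$. We first make the picks of \Min{} almost independent of the ranks. We then find a sequence of prices that she cannot follow accurately. Finally, we let \Max{} steer the contracts along this sequence. We use the distance $d(x,y)=\min(|x-y|,1)$ on $\R$.

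\subsection{Hiding the ranks}

For $n\ge0$, let
\[
P_n=J_k\cap[-n,0]\cap4^{-n}\Z\qquad\text{and}\qquad K_n=|P_n| .
\]
Notice that $P_n\subseteq P_{n+1}$. For a set $R\subseteq\N$ of size $K_n$, let $\menu_n(R)$ be the menu that pairs the $j$-th largest price of $P_n$ with the $j$-th smallest element of $R$. Cheaper items thus have larger ranks.

By Lemma~\ref{lem:protocol}(1), the law of the price picked in round $n$ from $\menu_n(R)$ in memory state $q$ depends only on $n$, $R$ and $q$. We call it $\mu_{n,R,q}$.

\begin{lem}\label{lem:ramsey}
There are infinite sets $\N\supseteq H_1\supseteq H_2\supseteq\cdots$ and non-empty sets $F_n\subseteq\R$ with $|F_n|\le M_n$ such that, for all $n\ge1$, all $R\subseteq H_n$ of size $K_n$, all $q\le M_n$ and all $x\in\R$,
\[
\E_{y\sim\mu_{n,R,q}}\,d(y,x)\ \ge\ \tfrac12\,d(x,F_n)-2^{-n}.
\]
\end{lem}

\begin{proof}
Ramsey's theorem \cite{Ram30} states that, if the $K$-element subsets of an infinite set are coloured with finitely many colours, then some infinite subset has all its $K$-element subsets of one colour.

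Let $H_0=\N$. Partition the compact space of $M_n$-tuples of distributions on $P_n$ into finitely many parts, each of diameter at most $2^{-n}$ in total variation in every coordinate. Colour each $R\subseteq H_{n-1}$ of size $K_n$ by the part containing $(\mu_{n,R,q})_{q\le M_n}$. Let $H_n$ be given by Ramsey's theorem, and let $(\mu_q)_{q\le M_n}$ be a tuple in the corresponding part.

Let $f_q$ minimise $x\mapsto\E_{y\sim\mu_q}d(y,x)$, and let $F_n=\{f_q\mid q\le M_n\}$. By the triangle inequality, $d(x,f_q)\le2\,\E_{y\sim\mu_q}d(y,x)$. Replacing $\mu_q$ by $\mu_{n,R,q}$ changes the expectation by at most $2^{-n}$.
\end{proof}

\subsection{A sequence of prices that \texorpdfstring{\Min}{Min} cannot follow}

The next lemma is where the series of Theorem~\ref{thm:main} come from.

\begin{lem}\label{lem:measure}
Let $F_n\subseteq\R$ be non-empty with $|F_n|\le M_n$, and let $b_n>0$ satisfy $\sum_n b_n/M_n=\infty$. Then $\sum_n d(\theta b_n,F_n)=\infty$ for almost every $\theta\in\R$.
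\end{lem}

\begin{proof}
Otherwise the sum is bounded on a set $U$ of finite Lebesgue measure $\alpha>0$. Let $\beta_n=\min(1,\alpha b_n/(4M_n))$, so that $\sum_n\beta_n=\infty$. The set of $\theta$ with $d(\theta b_n,F_n)<\beta_n$ has measure at most $2\beta_nM_n/b_n\le\alpha/2$. Hence the integral of the sum over $U$ is at least $\sum_n\beta_n\alpha/2=\infty$, a contradiction.
\end{proof}

\begin{lem}\label{lem:track}
For the sets $F_n$ of Lemma~\ref{lem:ramsey}, there are prices $x_n\in P_n$, $n\ge1$, such that:
\begin{enumerate}
\item $0\le x_n-x_{n+1}\le1/2$ for all $n$;
\item for every $y\in J_k$, we have $x_n\le y$ for all large $n$;
\item $\sum_n d(x_n,F_n)=\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
We first define a real sequence $(\xi_n)$, using \eqref{eq:series} and Lemma~\ref{lem:measure}. If $k=2$, take $b_n=n$, choose $\theta\in(-1/4,0)$ with $\sum_n d(\theta n,F_n)=\infty$, and let $\xi_n=\theta n$.

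If $k=1$, take $b_n=1$. Choose $\theta_1>\theta_2>\cdots$ in $(-1,-3/4)$, tending to $-1$, with $\sum_n d(\theta_j,F_n)=\infty$ for each $j$. Cut the positive integers into consecutive finite blocks such that the sum of $d(\theta_j,F_n)$ over the $j$-th block is at least $1$. Let $\xi_n=\theta_j$ on that block.

In both cases, $0\le\xi_n-\xi_{n+1}\le1/4$, the sequence tends to $\inf J_k\notin J_k$, and $\sum_n d(\xi_n,F_n)=\infty$. Let $x_n$ be the least multiple of $4^{-n}$ that is at least $\xi_n$. It lies in $P_n$. We have $x_{n+1}\le x_n$ because $x_n$ is a multiple of $4^{-n-1}$ and $x_n\ge\xi_{n+1}$. The other claims follow from $0\le x_n-\xi_n<4^{-n}$.
\end{proof}

Let $\gamma_n=\frac12d(x_n,F_n)-2^{-n}$, so that $\gamma_n\le1/2$ and $\sum_n\gamma_n=+\infty$. For each $i\ge0$, choose $i^*>i$ such that $x_n\le\min P_i$ for all $n\ge i^*$. Then choose a \emph{horizon} $N(i)>i^*$ so large that
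\begin{equation}\label{eq:horizon}
(i+2)\,\exp\Big(2(i+2)-\frac12\sum_{i^*\le n<N(i)}\gamma_n\Big)\ \le\ \varepsilon\,2^{-i-1}.
\end{equation}
All these objects are fixed before the play starts.

\subsection{The strategy of \texorpdfstring{\Max}{Max}}

\Max{} makes only legal offers, never quits, and answers a challenge as in Lemma~\ref{lem:protocol}(2). He divides the play into \emph{phases}. A phase that starts just after the $i$-th pick is called phase $i$, and has horizon $N=N(i)$. The play starts with phase $0$.

In round $n$ of phase $i$, where $i<n\le N$, he sets
\[
p_n=\min(y_{n-1},x_n)\qquad\text{and}\qquad s_n=\min(y_{n-1}-p_n,1).
\]
Then $p_n\in P_n$, $s_n\in[0,1]$ and $s_n+p_n\le y_{n-1}$. He offers $(s_n,\menu_n(R_n))$, where $R_n\subseteq H_n$ is chosen below so that the item of price $p_n$ has rank less than $r_{n-1}$. This offer is legal. If \Min{} accepts it, there are three cases.
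\begin{itemize}
\item If $y_n<p_n$, the phase ends and phase $n$ starts.
\item If $y_n\ge p_n$ and $n<N$, the phase continues.
\item If $y_n\ge p_n$ and $n=N$, \Max{} \emph{settles}. While the contract $(y,r)$ satisfies $y<-1$, he offers $(-1,\{(y+1,r-1)\})$. Once $y\ge-1$, he offers $(y,\Stop)$.
\end{itemize}
Since $y_N\ge-N$, the offers of the settlement are legal provided that $r_N>N$.

\begin{lem}
The sets $R_n\subseteq H_n$ can be chosen, as functions of the previous picks, so that all these offers are legal.
\end{lem}

\begin{proof}
Let $h^N_1<h^N_2<\cdots$ be the elements of $H_N$ greater than $N$. For $n\le N$, call a rank \emph{$(n,N)$-large} if it is at least $h^N_{1+K_{n+1}+\dots+K_N}$. We maintain the invariant that $r_n$ is $(n,N)$-large, where $N$ is the horizon in force after the $n$-th pick. It holds for $r_0=+\infty$, and it gives $r_N>N$ at a settlement.

Consider round $n\le N$, and let $e=K_{n+1}+\dots+K_N$. Give the prices $y\ge p_n$, in decreasing order, the ranks $h^N_{e+1},h^N_{e+2},\dots$ These ranks lie in $H_N\subseteq H_n$ and are $(n,N)$-large. There are at most $K_n$ of them, so they are less than $h^N_{1+K_n+e}\le r_{n-1}$.

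Give the prices $y<p_n$, in decreasing order, increasing ranks in $H_n$ that are greater than the previous ones and are $(n,N(n))$-large. This is possible because $H_n$ is infinite. The resulting menu has the form $\menu_n(R_n)$, and the invariant holds whichever item is picked.
\end{proof}

The offers depend only on the items picked so far, so this strategy is deterministic and Borel. All charges before a settlement are non-negative. A play without settlement is therefore infinite, or ends after a resignation or a challenge with weight at least $1$. For the other plays we have the following estimate.

\begin{lem}\label{lem:gain}
If \Max{} starts to settle at the end of phase $i$, then
\[
\wt\ \ge\ -(i+1)+\frac12\sum_{i^*\le n<N(i)}d(y_n,x_n).
\]
\end{lem}

\begin{proof}
Let $N=N(i)$. We have $y_n\ge p_n$ for $i<n\le N$. Since $p_n\le x_n$, Lemma~\ref{lem:track}(1) gives, for $i<n<N$,
\begin{equation}\label{eq:anchor}
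p_{n+1}\ \ge\ \min(p_n,x_{n+1})\ \ge\ p_n-\tfrac12 .
\end{equation}
By induction, the first inequality yields $\min(y_i,x_n)\le p_n\le x_n$ for $i<n\le N$. As $y_i\in P_i$, we get $p_n=x_n$ for $i^*\le n\le N$.

Let $\lambda_n=D_n+p_n$. Then $\lambda_{i+1}\ge-(i+1)$. By \eqref{eq:anchor}, for $i<n<N$,
\[
\lambda_{n+1}-\lambda_n=\min\big(y_n-p_n,\ 1+p_{n+1}-p_n\big)\ \ge\ \min\big(y_n-p_n,\tfrac12\big)\ \ge\ \tfrac12\,d(y_n,p_n).
\]
So $\lambda_N$ is at least the claimed bound. The charges of the settlement are non-positive and add up to $y_N$. Even if \Min{} interrupts it, the play has weight at least $D_N+y_N\ge\lambda_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Z_n=d(y_n,x_n)$ if the $n$-th pick takes place before any settlement and in a memory state at most $M_n$. Let $Z_n=1$ otherwise. Condition on the whole history before that pick, including the memory states. Lemma~\ref{lem:ramsey} then gives
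\[
\E[Z_n\mid Z_1,\dots,Z_{n-1}]\ge\gamma_n .
\]
Since $e^{-z}\le1-z/2$ on $[0,1]$, it follows that
\[
\E\Big[\exp\Big(-\sum_{i^*\le n<N(i)}Z_n\Big)\Big]\le\exp\Big(-\frac12\sum_{i^*\le n<N(i)}\gamma_n\Big).
\]
Let $E_i$ be the event $\sum_{i^*\le n<N(i)}Z_n<2(i+2)$. By Markov's inequality and \eqref{eq:horizon}, we have $(i+2)\,\Proba(E_i)\le\varepsilon2^{-i-1}$.

Suppose that $\B_M$ holds and $\wt<1$. Then \Max{} has started to settle at the end of some phase $i$, and $Z_n=d(y_n,x_n)$ for all $n\le N(i)$. By Lemma~\ref{lem:gain}, the event $E_i$ holds and $1-\wt\le i+2$. Both quantities in the theorem are therefore at most $\sum_{i\ge0}(i+2)\,\Proba(E_i)\le\varepsilon$.

If the strategy has memory $M$, its expected weight is thus at least $1-\varepsilon$. As $\varepsilon$ is arbitrary, it guarantees no $c<1$.
\end{proof}

\section{A game in which randomisation saves all memory}\label{sec:emulation}

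We turn to Theorem~\ref{thm:emulation}. In this game all legal charges are non-positive, and the menus serve only to force their sum to tend to $-\infty$. The task of \Min{} is to decide when she has gained enough to resign.

Let $Q_0=\emptyset$ and, for $n\ge1$, let $Q_n=[-1,0)\cap2^{-n}\Z$ and $S_n=Q_n\cup\{0\}$. In the protocol $\Prot_0$, the selected item plays no role. The only legal offer of $\Stop$ is $(0,\Stop)$, and it is always legal. An offer $(s,\menu)$ is legal in round $n$ if:
\begin{itemize}
\item $s\in S_n$, and $\menu$ consists of exactly one item for each price in $Q_n$;
\item for every item $(y,r)$ of the old menu with $y<s$, the item of $\menu$ of price $y-s$ has rank less than $r$.
\end{itemize}
The round number is read from the position: it is $1$ in the initial position, and otherwise the old menu has $2^{n-1}$ items. We let $\G_0=\G^\flat(\Prot_0)$.

Along an infinite sequence of legal offers, $D_n$ tends to $-\infty$. Indeed, follow the item of price $-1$ of any menu through the later menus. Its rank decreases until the later charges add up to at most $-1$, so this must eventually happen.

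Hence \Min{} guarantees $0$ by resigning once $D_n\le-1$, and by treating an illegal offer as in $\G_1$. Since \Max{} can offer $(0,\Stop)$ at once, no strategy guarantees less. The value is thus $0$.

\subsection{An optimal memoryless strategy}

\begin{proof}[Proof of Theorem~\ref{thm:emulation}(1)]
When \Min{} answers an offer, the configuration determines the charge $s$ and whether the offer is legal. If it is legal, she resigns with probability $|s|$ and accepts otherwise. She always picks the first item. If the offer is illegal, she challenges it and plays as in Lemma~\ref{lem:protocol}(2). At a false assertion whose form has value $-g<0$, she resigns with probability $g/(2+g)$, and otherwise pays and returns. This strategy is Borel and depends only on the configuration.

Fix a Borel strategy of \Max. Let $Y$ be the sum of $|s_n|$ over the legal offers, and let $E$ be the event that \Min{} resigns in answer to a legal offer. Summing over the rounds gives $\E[Y]=\Proba(E)\le1$. So $Y$ is almost surely finite, and so is the number of rounds. The contribution $-Y+\mathbf 1_E$ to the weight has expectation $0$. Quitting before a round contributes $-2$.

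It remains to consider an illegal offer, whose charge is at most $1$. Condition on the play up to this offer. The verification ends almost surely, by resignation with some probability $p$, and by quitting otherwise. At each visit to the false assertion, the expected gain of \Min{} is $2g/(2+g)$, which is twice her probability of resigning. Her expected total gain there is thus $2p$. The verification has expected weight
\[
-2p+p-2(1-p)=p-2\le-1,
\]
which compensates for the charge. The weight is therefore integrable, with expectation at most $0$.
\end{proof}

This strategy reaches the target almost surely. It is not proper in the sense of \cite{MPR25}, because \Max{} can legally charge $0$ for arbitrarily many rounds.

\subsection{Deterministic strategies}

\begin{proof}[Proof of Theorem~\ref{thm:emulation}(2)]
Suppose that a deterministic strategy with memory $M$ guarantees $c<1$. We have $c\ge0$. By \eqref{eq:series}, $\sum_n1/M_n=\infty$. We put $M_0=1$.

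\emph{Step 1: realising a sequence of charges.}
Let $s_n\in S_n$, $n\ge1$, be charges with $D_n\to-\infty$. Order the pairs $(n,y)$ with $y\in Q_n$ by letting $(n,y)\prec(n',y')$ if
\[
D_n+y>D_{n'}+y',\qquad\text{or}\qquad D_n+y=D_{n'}+y'\ \text{ and }\ n>n' .
\]
Every pair has finitely many predecessors, because $D_n\to-\infty$. Given infinite sets $H_1\supseteq H_2\supseteq\cdots$, we can therefore assign ranks that increase along $\prec$, with the rank of $(n,y)$ in $H_{n+1}$. The resulting offers are legal, since $(n,y-s_n)\prec(n-1,y)$ whenever $y\in Q_{n-1}$ and $y<s_n$.

The restriction of $\prec$ to rounds $n-1$ and $n$ depends only on $s_n$. The menus of these two rounds are thus determined by $s_n$ and by the set $R\subseteq H_n$ of their $|Q_{n-1}|+|Q_n|$ ranks.

\emph{Step 2: hiding the ranks.}
Suppose that \Min{} is in memory state $q\le M_{n-1}$ just before pick $n-1$, or at the start if $n=1$. By Lemma~\ref{lem:protocol}(1), the data $n,q,s_n,R$ determine what she does until pick $n$. We record her memory state at pick $n$, or $\Exit$ if she resigns or challenges before it. A memory state greater than $M_n$ does not occur in actual plays, and we record it as $\Exit$ too. Each $R$ is thereby coloured by a mapping
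\[
\{1,\dots,M_{n-1}\}\times S_n\to\{1,\dots,M_n\}\cup\{\Exit\}.
\]
By Ramsey's theorem, we can choose the sets $H_n$ so that all $R\subseteq H_n$ of the relevant size have the same colour $\varphi_n$.

The mappings $\varphi_n$ form a time-dependent automaton that reads charges. It describes the behaviour of \Min{} against the offers of Step~1. It must exit on every sequence with $D_n\to-\infty$, since otherwise the play is infinite. Moreover, any finite sequence of charges can be continued with charges $-1$, and an exit in round $n$ lets \Max{} obtain weight at least $D_n+1$. So the automaton can exit in round $n$ only if $D_n\le c-1$.

\emph{Step 3: fooling the automaton.}
For each state $q$ that the automaton can reach in $n$ rounds, let $a_n(q)$ be the largest sum of a sequence of $n$ charges leading to $q$. Let $F_n$ be the set of these numbers. It has at most $M_n$ elements, and it is non-empty because the zero sequence does not exit. By Lemma~\ref{lem:measure}, there is $x\in(c-1,0)$ with $\sum_n d(x,F_n)=\infty$.

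We build a run $q_0,q_1,\dots$ of the automaton with $a_n(q_n)\ge x$, starting from $a_0(q_0)=0$. Let $s_n$ be the least element of $S_n$ such that $a_{n-1}(q_{n-1})+s_n\ge x$. Reading $s_n$ in state $q_{n-1}$ is the last step of some sequence of sum at least $x>c-1$. This step is therefore not an exit, and it leads to a state $q_n$ with $a_n(q_n)\ge x$.

Since $x-a_{n-1}(q_{n-1})\in(-1,0]$, the minimality of $s_n$ gives
\[
-s_n\ \ge\ a_{n-1}(q_{n-1})-x-2^{-n}\ \ge\ d(x,F_{n-1})-2^{-n}.
\]
Thus $D_n\to-\infty$ along a run that never exits, contradicting Step~2.
\end{proof}

\section{Discussion}

We have determined the worst-case memory of \Min{} in WTGs. On top of a step counter, she needs $(2+o(1))\log_2n$ bits at step $n$ in general, and $(1+o(1))\log_2n$ bits when values are bounded below. Randomisation lowers neither bound. The emulation theorem of \cite{MPR25} therefore does not extend to all WTGs, even if stochastic strategies are allowed any memory below these thresholds. The game $\G_0$ shows, on the other hand, that emulation is not limited to finite memory.

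Our games use eight clocks and weights of both signs, and we have not tried to minimise the number of clocks. It would be interesting to know how many are needed to reach the two thresholds. The strategies of Proposition~\ref{prop:upper} are obtained by choosing plays of least ordinal height, and we do not claim that they are measurable or computable in every game. Finally, we do not know whether some game requires the quadratic amount of memory from deterministic strategies while admitting an optimal memoryless stochastic one.

\begin{thebibliography}{99}

\bibitem{ABM04} R.~Alur, M.~Bernadsky, and P.~Madhusudan. Optimal reachability for weighted timed games. In \emph{ICALP}, 2004.

\bibitem{BIPTV24} S.~Bose, R.~Ibsen-Jensen, D.~Purser, P.~Totzke, and P.~Vandenhove. The power of counting steps in quantitative games. In \emph{CONCUR}, 2024.

\bibitem{BCFL04} P.~Bouyer, F.~Cassez, E.~Fleury, and K.~G. Larsen. Optimal strategies in priced timed game automata. In \emph{FSTTCS}, 2004.

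\bibitem{BJM15} P.~Bouyer, S.~Jaziri, and N.~Markey. On the value problem in weighted timed games. In \emph{CONCUR}, 2015.

\bibitem{BBR05} T.~Brihaye, V.~Bruy\`ere, and J.-F. Raskin. On optimal timed strategies. In \emph{FORMATS}, 2005.

\bibitem{BGHM17} T.~Brihaye, G.~Geeraerts, A.~Haddad, and B.~Monmege. Pseudopolynomial iterative algorithm to solve total-payoff games and min-cost reachability games. \emph{Acta Informatica}, 54(1), 2017.

\bibitem{BMR17} D.~Busatto-Gaston, B.~Monmege, and P.-A. Reynier. Optimal reachability in divergent weighted timed games. In \emph{FoSSaCS}, 2017.

\bibitem{BMR18} D.~Busatto-Gaston, B.~Monmege, and P.-A. Reynier. Symbolic approximation of weighted timed games. In \emph{FSTTCS}, 2018.

\bibitem{CRR14} K.~Chatterjee, M.~Randour, and J.-F. Raskin. Strategy synthesis for multi-dimensional quantitative objectives. \emph{Acta Informatica}, 51, 2014.

\bibitem{DM26} M.~Dantam and R.~Mayr. Mean-payoff-parity and lifting strategies from MDPs to 2-player stochastic games. arXiv:2606.19324, 2026.

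\bibitem{GO24} Q.~Guilmant and J.~Ouaknine. Inaproximability in weighted timed games. In \emph{CONCUR}, 2024.

\bibitem{HIK16} K.~A. Hansen, R.~Ibsen-Jensen, and M.~Kouck\'y. The Big Match in small space. In \emph{SAGT}, 2016.

\bibitem{KMST24} S.~Kiefer, R.~Mayr, M.~Shirmohammadi, and P.~Totzke. Strategy complexity of reachability in countable stochastic 2-player games. \emph{Dynamic Games and Applications}, 2024.

\bibitem{MM23} R.~Mayr and E.~Munday. Strategy complexity of point payoff, mean payoff and total payoff objectives in countable MDPs. \emph{Logical Methods in Computer Science}, 19(1), 2023.

\bibitem{Min67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{MPR25b} B.~Monmege, J.~Parreaux, and P.-A. Reynier. Decidability of one-clock weighted timed games with arbitrary weights. \emph{Logical Methods in Computer Science}, 21(1:8), 2025.

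\bibitem{MPR25} B.~Monmege, J.~Parreaux, and P.-A. Reynier. Playing stochastically in weighted timed games to emulate memory. \emph{Logical Methods in Computer Science}, 21(1:19), 2025. arXiv:2105.00984.

\bibitem{MSM85} S.~Moran, M.~Snir, and U.~Manber. Applications of Ramsey's theorem to decision tree complexity. \emph{Journal of the ACM}, 32(4), 1985.

\bibitem{Ram30} F.~P. Ramsey. On a problem of formal logic. \emph{Proceedings of the London Mathematical Society}, 30, 1930.

\bibitem{VO26} I.~Vialard and J.~Ouaknine. Approximating the value of time-bounded weighted timed games. arXiv:2610.21487, 2026.

\end{thebibliography}

\end{document}
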